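\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\cts}{cts}

\title{Over-parameterized Exponential Regression Without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\begin{abstract}
The exponential function in the attention mechanism has motivated the study of neural networks with exponential activation. Gao, Mahadevan and Song [arXiv 2023] gave a convergence theorem for gradient descent on the two-layer network $\sum_{r=1}^m a_r \exp(\langle w_r,x\rangle)$. To fit $n$ data points with probability $1-\delta$, it requires width $m=\Omega(\lambda^{-2}n^{2+o(1)}\log(n/\delta))$, where $\lambda$ is the least eigenvalue of the neural tangent kernel.

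We give a self-contained proof of this theorem in three short lemmas. A change in the weights multiplies each entry of the Jacobian by a number close to one, so the Jacobian controls its own variation and no individual neuron has to be bounded. What remains is one application of Markov's inequality and one induction on a known potential function. The proof also gives better parameters: width $\lambda^{-2}n^2\exp(O(\sqrt{\log(1/\delta)}))$ suffices, and a larger learning rate reaches squared error $\epsilon$ in $O(\lambda^{-1}n\log(n/\epsilon))$ iterations.
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

Gradient descent can train a wide neural network to zero loss even though the loss is not convex. The usual explanation is that the neural tangent kernel \cite{jgh18} is positive definite at initialization and changes little during training \cite{dzps19,sy19,os20,mosw22}. Most proofs of this kind rely on a bound for the derivative of the activation function.

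The exponential function, which appears in the attention layers of language models \cite{vsp+17}, has no such bound. Gao, Mahadevan and Song \cite{gms23} handle it by truncation: they work on the event that every initial pre-activation $\langle w_r,x_i\rangle$ lies in an interval $[-B,B]$. They then use the inequalities of Hoeffding and Bernstein, split the change of the loss into three terms, and run a joint induction on the weights, the loss and the gradients. The argument takes fifteen lemmas and claims, and it leaves a factor $\exp(4B)$ in every parameter. This leads us to ask:
\begin{center}
{\it Can we analyze an exponential network without bounding any of its neurons?}
\end{center}
We show that we can, and that both the proof and the bounds improve.

\subsection{Our Results}

The network, the data assumptions, the initialization and the algorithm are those of \cite{gms23}. They are recalled in Sections~\ref{sec:preli} and~\ref{sec:problem}.

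\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Let $\epsilon,\delta\in(0,0.1)$, and let $\lambda>0$ be the least eigenvalue of the neural tangent kernel on $n$ data points. Assume that
\begin{itemize}
\item the width satisfies $m\ge\lambda^{-2}n^2\exp(26\sqrt{\log(1/\delta)})$;
\item the learning rate satisfies $0<\eta\le 1/(49mn)$;
\item the number of iterations satisfies $T\ge 16(m\eta\lambda)^{-1}\log(n/\epsilon)$.
\end{itemize}
Then, with probability at least $1-\delta$, the predictions $F(T)$ satisfy $\|F(T)-y\|_2^2\le\epsilon$.
\end{theorem}

These ranges contain the parameters of \cite[Theorems 1.1 and 7.1]{gms23}, so their main result is a special case (Corollary~\ref{cor:gms}). For fixed $\delta$, the width drops from $\lambda^{-2}n^{2+o(1)}$ to $O(\lambda^{-2}n^2)$. At the largest learning rate, the number of iterations drops from $\lambda^{-2}n^{2+o(1)}\log(n/\epsilon)$ to $O(\lambda^{-1}n\log(n/\epsilon))$.

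Avoiding truncation also closes a gap in the original argument. The level $B$ in \cite[Lemma 6.2]{gms23} does not depend on $m$, so the probability of the truncation event tends to zero as $m\to\infty$. The theorem, however, places no upper limit on $m$. Our proof covers every width above the threshold.

\section{Related Work}

\subsection{Convergence of wide networks}

\paragraph{Bounds on the width}
The proof in \cite{gms23} follows the Gram matrix method developed for ReLU networks in \cite{dzps19,sy19,mosw22}, and it takes its paired initialization from \cite{mosw22}. Oymak and Soltanolkotabi \cite{os20} perturb the Jacobian in place of the Gram matrix, as we do. Their theorem for smooth activations assumes bounded first and second derivatives. Zhu \cite{z26} recently gave a machine-checked proof for gradient flow with bounded activations, using the matrix Bernstein inequality and width of order $n^4/\lambda^4$. Neither result covers the exponential.

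\paragraph{General criteria}
The closest work in method is \cite[Theorem 2.1]{os19}. It proves linear convergence for nonlinear least squares when the Jacobian is well conditioned and varies slowly throughout a ball. The potential function in our induction, a weighted sum of the residual norm and the distance from initialization, comes from that paper. The underlying idea is the trapping argument of {\L}ojasiewicz; see Chatterjee \cite{c22}, and see \cite{cob19} for the related theory of lazy training. Such criteria leave the Jacobian estimates to be proved for each model. We prove these estimates and also carry out the induction in full.

\subsection{Exponential functions in optimization}

\paragraph{Exponential and softmax networks}
We know of no earlier proof of the theorem other than that of \cite{gms23}. Cao, Liang, Shi and Song \cite{clss24} adapt it to softmax networks and observe that the kernel perturbation step does not need its own concentration inequality. They keep the parameter $B$, the splitting of the loss and the three-part induction.

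\paragraph{Self-bounding derivatives}
Bounding a derivative by a multiple of a lower one is the idea behind generalized self-concordance \cite{b10} and relaxed smoothness \cite{zhsj20}. It is applied to two-layer networks with exponential \emph{loss} in \cite{tt23}. Lemma~\ref{lem:perturb} is an estimate of this type for the Jacobian of the network.

\paragraph{Roadmap.}
Section~\ref{sec:tech} describes the ideas. Sections~\ref{sec:preli} and~\ref{sec:problem} fix the notation and the model. Section~\ref{sec:init} bounds the Jacobian at initialization and under perturbation, and Section~\ref{sec:conv} proves the theorem. Appendix~\ref{app:delta}, which the proof does not use, discusses the dependence on $\delta$.

\section{Technique Overview}\label{sec:tech}

\paragraph{Bounding the Jacobian by itself}
Moving $w_r$ by $v_r$ multiplies $\exp(\langle w_r,x_i\rangle)$ by $\exp(\langle v_r,x_i\rangle)$. This factorization is also used in \cite{gms23}, where the first factor is then replaced by $\exp(B)$. We keep that factor and sum the squares. This shows that a move of length $\rho\le1$ changes the Jacobian $J$ by at most $2\rho\|J\|_F$. The same inequality bounds both the drift of $J$ over the whole run and the linearization error in a single step.

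\paragraph{Using a single random event}
As a result, we only need to know the least singular value and the Frobenius norm of the initial Jacobian. Both can be read from the initial Gram matrix, as its least eigenvalue and its trace. It is therefore enough that this one matrix be close to its mean. Its entries are averages of scaled log-normal variables, whose moments are explicit, so Markov's inequality suffices.

\paragraph{Using a single induction}
In each step the residual norm falls by at least a fixed multiple of the step length. This keeps the weights near their initial values, and it gives linear convergence because the step length is at least a fixed multiple of the residual norm. Our bound on the linearization error involves only the Jacobian at the current iterate. Hence we need no preliminary argument that the next iterate stays in a good region.

\section{Preliminary}\label{sec:preli}

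\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_F$, and the least eigenvalue of a symmetric matrix is $\lambda_{\min}$. For any matrix $A$, we put
\[
\sigma_{\min}(A):=\min_{\|z\|_2=1}\|A^\top z\|_2=\lambda_{\min}(AA^\top)^{1/2}.
\]

\subsection{Data and Initial Weights}

The data are $x_1,\dots,x_n\in\R^d$ and $y\in\R^n$, with $\|x_i\|_2\le1$ and $|y_i|\le1$ for all $i\in[n]$. The width $m$ is even.

\begin{definition}[Paired initialization \cite{mosw22,gms23}]\label{def:init}
For $r\in[m/2]$, draw $w_{2r}(0)\sim\N(0,I_d)$ and a uniform sign $a_{2r}\in\{-1,+1\}$, all independently. Set $w_{2r-1}(0):=w_{2r}(0)$ and $a_{2r-1}:=-a_{2r}$.
\end{definition}

\subsection{Basic Facts}

\begin{fact}\label{fac:basic}
The following statements are standard.
\begin{itemize}
\item Part 1. $|e^s-1|\le2|s|$ for $|s|\le1$.
\item Part 2. $\E[\exp(\langle w,z\rangle)]=\exp(\|z\|_2^2/2)$ for $w\sim\N(0,I_d)$ and $z\in\R^d$.
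\item Part 3. $\|Az\|_2\le\|A\|_F\|z\|_2$. Hence $\sigma_{\min}$ and $\lambda_{\min}$ are $1$-Lipschitz in the Frobenius norm.
\end{itemize}
\end{fact}

\section{Problem Formulation}\label{sec:problem}

We regard the weights $W=(w_1,\dots,w_m)$ as one vector in $\R^{md}$. The signs $a_r$ are not trained.

\begin{definition}[Predictions and Jacobian]
Define $F:\R^{md}\to\R^n$ by
\[
F_i(W):=\sum_{r=1}^m a_r\exp(\langle w_r,x_i\rangle).
\]
Its Jacobian $J(W)\in\R^{n\times md}$ has the row vector $a_r\exp(\langle w_r,x_i\rangle)\,x_i^\top$ as its block $(i,r)$.
\end{definition}

\begin{definition}[Gradient descent]\label{def:gd}
Write $F(t):=F(W(t))$, $J(t):=J(W(t))$ and $u(t):=F(t)-y$. Gradient descent on the loss $\frac12\|F(W)-y\|_2^2$ is the iteration
\[
W(t+1):=W(t)-\eta J(t)^\top u(t).
\]
\end{definition}

\begin{definition}[Kernels]
Let $H^{\dis}:=\frac1mJ(0)J(0)^\top$ and $H^{\cts}:=\E[H^{\dis}]$. Explicitly,
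\begin{align*}
H^{\dis}_{i,j}&=\frac2m\sum_{r=1}^{m/2}\langle x_i,x_j\rangle\exp(\langle w_{2r}(0),x_i+x_j\rangle),\\
H^{\cts}_{i,j}&=\E_{w\sim\N(0,I_d)}[\langle x_i,x_j\rangle\exp(\langle w,x_i+x_j\rangle)].
\end{align*}
We put $\lambda:=\lambda_{\min}(H^{\cts})$.
\end{definition}

Part 2 of Fact~\ref{fac:basic} gives
\begin{equation}\label{eq:diag}
\lambda\le H^{\cts}_{i,i}\le e^2\qquad\text{for all }i\in[n].
\end{equation}

\section{Initialization and Perturbation}\label{sec:init}

Section~\ref{sec:init:moment} contains the only probabilistic step of the proof. Section~\ref{sec:init:perturb} shows that the Jacobian controls its own variation.

\subsection{Bounding the Jacobian at initialization}\label{sec:init:moment}

We use the classical counting argument for the even moments of a sum of independent variables.

\begin{lemma}\label{lem:init}
Assume that
\begin{itemize}
\item $\lambda>0$ and $\delta\in(0,0.1)$;
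\item $m\ge\lambda^{-2}n^2\exp(26\sqrt{\log(1/\delta)})$.
\end{itemize}
Then, with probability at least $1-\delta$,
\[
\sigma_{\min}(J(0))^2\ge m\lambda/2\qquad\text{and}\qquad\|J(0)\|_F^2\le12mn.
\]
\end{lemma}

\begin{proof}
Let $D:=H^{\dis}-H^{\cts}$. If $\|D\|_F\le\lambda/2$, then $\lambda_{\min}(H^{\dis})\ge\lambda/2$, and Eq.~\eqref{eq:diag} gives $H^{\dis}_{i,i}\le\frac32e^2\le12$. Both claims then follow from $J(0)J(0)^\top=mH^{\dis}$. It remains to bound $\Pr[\|D\|_F>\lambda/2]$.

Put $N:=m/2$ and $k:=\lceil\sqrt{\log(1/\delta)}\,\rceil\le2\sqrt{\log(1/\delta)}$. An entry $D_{i,j}$ is the average of $N$ independent copies $Y_1,\dots,Y_N$ of $Z-\E[Z]$, where $Z=\langle x_i,x_j\rangle\exp(\langle w,x_i+x_j\rangle)$. By convexity and Part 2 of Fact~\ref{fac:basic},
\[
\E[Y_1^{2k}]\le4^k\E[Z^{2k}]\le4^ke^{8k^2}.
\]
Expand $(Y_1+\dots+Y_N)^{2k}$ into products $Y_{r_1}\cdots Y_{r_{2k}}$. A product has mean zero if some index occurs exactly once. Every other product uses at most $k$ distinct indices. There are at most $N^kk^{2k}$ of these, since each arises by listing $k$ indices and assigning one of them to each of the $2k$ positions. By H\"older's inequality, each has mean at most $\E[Y_1^{2k}]$. Thus
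\begin{equation}\label{eq:moment}
\E[D_{i,j}^{2k}]\le N^{-k}k^{2k}\cdot4^ke^{8k^2}=(8k^2e^{8k}/m)^k.
\end{equation}
We conclude that
\[
\Pr[\|D\|_F>\lambda/2]
\le\Big(\frac4{\lambda^2}\Big)^k\E[\|D\|_F^{2k}]
\le\Big(\frac{32k^2e^{8k}n^2}{m\lambda^2}\Big)^k
\le e^{-k^2}\le\delta,
\]
where the first step is Markov's inequality, the second step uses Eq.~\eqref{eq:moment} and the convexity bound $\|D\|_F^{2k}\le n^{2k-2}\sum_{i,j}D_{i,j}^{2k}$, and the third step uses $32k^2\le e^{4k}$ and $m\lambda^2\ge n^2e^{13k}$.
\end{proof}

\subsection{Bounding the change of the Jacobian}\label{sec:init:perturb}

\begin{lemma}\label{lem:perturb}
For all $W,V\in\R^{md}$ with $\|V\|_2\le1$, we have
\begin{itemize}
\item Part 1. $\|J(W+V)-J(W)\|_F\le2\|V\|_2\cdot\|J(W)\|_F$.
\item Part 2. $\|F(W+V)-F(W)-J(W)V\|_2\le\|V\|_2^2\cdot\|J(W)\|_F$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Write $V=(v_1,\dots,v_m)$. Block $(i,r)$ of $J(W+V)-J(W)$ equals block $(i,r)$ of $J(W)$ times $\exp(\langle v_r,x_i\rangle)-1$. By Part 1 of Fact~\ref{fac:basic}, this factor has absolute value at most $2\|V\|_2$.

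{\bf Proof of Part 2.} The vector on the left equals $\int_0^1(J(W+sV)-J(W))V\,\mathrm{d}s$. By Part 1 of this lemma, the integrand has norm at most $2s\|V\|_2^2\|J(W)\|_F$.
\end{proof}

\section{Convergence}\label{sec:conv}

Section~\ref{sec:conv:main} derives the theorem from Lemma~\ref{lem:init} and a deterministic induction lemma. Section~\ref{sec:conv:induction} proves that lemma.

\subsection{Main Result}\label{sec:conv:main}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $W(t)$ be given by Definitions~\ref{def:init} and~\ref{def:gd}. Assume that
\begin{itemize}
\item $\lambda=\lambda_{\min}(H^{\cts})>0$ and $\epsilon,\delta\in(0,0.1)$;
\item $m\ge\lambda^{-2}n^2\exp(26\sqrt{\log(1/\delta)})$;
\item $0<\eta\le1/(49mn)$.
\end{itemize}
Then, with probability at least $1-\delta$,
\[
\|F(t)-y\|_2^2\le n\exp(-m\eta\lambda t/16)\qquad\text{for all }t\ge0.
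\]
In particular, $\|F(T)-y\|_2^2\le\epsilon$ for every $T\ge16(m\eta\lambda)^{-1}\log(n/\epsilon)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:induction} below with $\alpha:=\sqrt{m\lambda/8}$ and $\beta:=7\sqrt{mn}$. Condition 1 holds with probability at least $1-\delta$ by Lemma~\ref{lem:init}. Condition 2 is our assumption on $\eta$. For Condition 3, the paired neurons cancel at initialization, so $u(0)=-y$. Since $\lambda\sqrt m\ge e^{13}n\ge224n$, we get
\[
\|u(0)\|_2\le\sqrt n\le\frac{\lambda\sqrt m}{224\sqrt n}=\frac{\alpha^2}{4\beta}.
\]
The lemma now gives $\|u(t)\|_2^2\le n(1-m\eta\lambda/32)^{2t}\le n\exp(-m\eta\lambda t/16)$.
\end{proof}

\begin{corollary}[{\cite[Theorem 7.1]{gms23}}]\label{cor:gms}
Let $\lambda>0$ and $\epsilon,\delta\in(0,0.1)$, and let $B:=C\sqrt{\log(n/\delta)}$ with $C>10$. Assume that
\begin{itemize}
\item $m\ge\lambda^{-2}n^2\exp(4B)\log^2(n/\delta)$;
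\item $\eta=0.01\lambda/(mn^2\exp(4B))$;
\item $T\ge16(m\eta\lambda)^{-1}\log(n/\epsilon)=1600\lambda^{-2}n^2\exp(4B)\log(n/\epsilon)$.
\end{itemize}
Then $\|F(T)-y\|_2^2\le\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
We have $4B\ge26\sqrt{\log(1/\delta)}$ and $\log(n/\delta)\ge1$. Also $\eta\le0.01/(mn)$, because $\lambda\le e^2\le\exp(4B)$. So Theorem~\ref{thm:formal} applies.
\end{proof}

Theorem 1.1 of \cite{gms23} is this statement with factors $\exp(O(B))$ written as $n^{o(1)}$.

\subsection{Induction for Weights and Loss}\label{sec:conv:induction}

The induction hypothesis, Eq.~\eqref{eq:potential}, bounds the potential function of \cite{os19}.

\begin{lemma}\label{lem:induction}
Let $\alpha,\beta>0$. Assume that
\begin{itemize}
\item Condition 1. $\sigma_{\min}(J(0))\ge2\alpha$ and $\|J(0)\|_F\le\beta/2$.
\item Condition 2. $0<\eta\le\beta^{-2}$.
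\item Condition 3. $\|u(0)\|_2\le\alpha^2/(4\beta)$.
\end{itemize}
Then $\|u(t+1)\|_2\le(1-\eta\alpha^2/4)\|u(t)\|_2$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Note that Condition 1 forces $\alpha\le\beta/4$. We prove by induction that
\begin{equation}\label{eq:potential}
\|u(t)\|_2+\frac\alpha4\|W(t)-W(0)\|_2\le\frac{\alpha^2}{4\beta}.
\end{equation}
The case $t=0$ is Condition 3. Assume Eq.~\eqref{eq:potential} at time $t$. Write $u:=u(t)$ and $J:=J(t)$, and let $V:=-\eta J^\top u$ be the next step.

By Eq.~\eqref{eq:potential}, we have $\|u\|_2\le\alpha/4$ and $\|W(t)-W(0)\|_2\le\alpha/\beta\le1$. Part 1 of Lemma~\ref{lem:perturb} then gives $\|J-J(0)\|_F\le\alpha$. Hence $\sigma_{\min}(J)\ge\alpha$ and $\|J\|_F\le\beta$, and Condition 2 yields
\begin{equation}\label{eq:step}
\eta\alpha\|u\|_2\le\|V\|_2\le\frac{\|u\|_2}{\beta}\le\frac{\alpha}{4\beta}.
\end{equation}
The linearized residual satisfies
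\[
\|u+JV\|_2^2
\le\|u\|_2^2-\frac1\eta\|V\|_2^2
\le\|u\|_2^2-\alpha\|u\|_2\|V\|_2
\le\Big(\|u\|_2-\frac\alpha2\|V\|_2\Big)^2,
\]
where the first step uses $\langle u,JV\rangle=-\|V\|_2^2/\eta$ and $\|JV\|_2^2\le\beta^2\|V\|_2^2\le\|V\|_2^2/\eta$, the second step uses Eq.~\eqref{eq:step}, and the third step completes the square. The last bracket is nonnegative by Eq.~\eqref{eq:step}.

By Part 2 of Lemma~\ref{lem:perturb} and Eq.~\eqref{eq:step}, the true residual $u(t+1)$ is within distance $\beta\|V\|_2^2\le\frac\alpha4\|V\|_2$ of $u+JV$. Therefore
\begin{equation}\label{eq:descent}
\|u(t+1)\|_2\le\|u\|_2-\frac\alpha4\|V\|_2.
\end{equation}
The distance from $W(0)$ grows by at most $\|V\|_2$, so Eq.~\eqref{eq:potential} holds at time $t+1$. This completes the induction. Substituting $\|V\|_2\ge\eta\alpha\|u\|_2$ in Eq.~\eqref{eq:descent} gives the conclusion.
\end{proof}

\appendix

\section{Dependence on the Failure Probability}\label{app:delta}

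The factors $n^{o(1)}$ in \cite[Theorem 1.1]{gms23} depend on $\delta$ through $B$. Some such dependence is necessary: if $m\eta$ and $T$ do not depend on $\delta$, then a width proportional to $\log(1/\delta)$ is not enough.

Take $n=d=1$ and $x_1=y_1=1$. Fix $c>0$ and $T$, set $\eta=c/m$, and let $m\to\infty$. Implied constants may depend on $c$ and $T$. With probability at least $\exp(-O(\log^2m))$, the first pair has $\exp(2w_2(0))\in[2m/c,3m/c]$. Independently, by Markov's inequality, the other pairs contribute at most $2e^2m$ to $\|J(0)\|_F^2$ with probability at least $1/2$. On both events,
\[
\kappa:=\eta\|J(0)\|_F^2\in[4,\,6+2e^2c].
\]
By Lemma~\ref{lem:perturb} and induction on $t<T$, each step has length $O(m^{-1/2})$, and
\[
u(t+1)=(1-\kappa)u(t)+O(m^{-1/2}).
\]
Since $u(0)=-1$, we get $|u(T)|\ge3^T-o(1)$. So training fails with probability at least $\exp(-O(\log^2m))$, and in this regime the width must be $\exp(\Omega(\sqrt{\log(1/\delta)}))$. This matches Theorem~\ref{thm:formal} up to the constant in the exponent.

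\end{document}
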